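# A Short Proof of the Structure of Robust Optimal Assortments Under Ranking-based Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturt (2025) considered a firm that maximizes its worst-case expected revenue over all ranking-based choice models that fit its sales history. His main theorem says that some optimal assortment is revenue-ordered relative to the assortments offered in the past. We prove this theorem in full generality by moving one product in a customer's preference list. The argument needs no linear optimization reformulation, no graphs, and no outside results. The same move yields Sturt's characterization for the optimistic problem. We also derive polynomial-time solvability of both problems for any fixed number of past assortments.

> "Leave no trace" – hikers' maxim

## 1. Introduction

In a ranking-based choice model, each customer arrives with a random preference list and buys the first item on it that the firm offers. Every random utility model without ties has this form (Block and Marschak 1959). This flexibility comes at a price: sales data from a few assortments are typically explained equally well by many distributions over lists. These distributions can disagree about an assortment that has never been offered, so the data give only bounds on its revenue (Manski 2007, Farias et al. 2013).

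### 1.1. The Robust Optimization Problem

Farias et al. (2013) proposed judging an assortment by the lower bound. This leads to the problem

$$\max_{S\in\mathcal S}\ \min_{\lambda\in\mathcal U}\ \mathscr R^\lambda(S). \tag{RO}$$

Here $\mathcal S$ is the collection of assortments, $\mathcal U$ is the set of models that fit the data, and $\mathscr R^\lambda(S)$ is the expected revenue of $S$ under the model $\lambda$.

Under the multinomial logit model, it is optimal to offer all products whose revenue exceeds a threshold (Talluri and van Ryzin 2004). This remains true in the robust version of that model (Rusmevichientong and Topaloglu 2012). Such *revenue-ordered* assortments need not be optimal for (RO), but Sturt (2025, Theorem 1) found a substitute. There is an optimal assortment that, whenever it contains a product $j$, also contains each more expensive product that was on offer every time $j$ was. This theorem underlies his polynomial-time algorithms for (RO).

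Related work treats other families of choice models and other uncertainty sets (Ruan et al. 2022, Lu et al. 2026, Sturt 2026). We know of no proof of the theorem besides the original one. That proof first rewrites the inner minimization as a linear optimization problem indexed by tuples of past purchases. It then attaches a directed acyclic graph to each tuple and expresses the objective coefficients through reachability in these graphs. Finally, it tracks how the coefficients change when a product is added. In all it uses three propositions, four lemmas, and a claim (Sturt 2025, §4.4 and Appendix B).

### 1.2. Main Questions

The statement of the theorem involves neither tuples nor graphs, which suggests our first question.

**Question 1.** *Can the structure of optimal assortments for (RO) be derived directly from customers' preference lists?*

Sturt reuses the graphs to evaluate assortments efficiently and to analyze an optimistic version of (RO). A shorter proof would save little if the graphs had to be brought back for these purposes.

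**Question 2.** *Can the optimistic characterization, and polynomial-time solvability for a fixed number of past assortments, also be obtained without the graphs?*

### 1.3. Contributions

We answer both questions affirmatively. The theorems below are Sturt's, and our contribution is their proofs.

The answer to Question 1 rests on one observation. Suppose that $i$ was on offer whenever $j$ was, and that a customer prefers $i$ to $j$. Then we can move $j$ to the position immediately after $i$ in her list without changing her choice from any past assortment. The data therefore cannot rule out that everyone who buys $i$ from an assortment containing both products would switch to $j$ if $i$ were withdrawn. If $i$ is the more expensive of the two, withdrawing it cannot improve the worst case.

The plan of enlarging an assortment one product at a time is taken from Sturt (2025, Proposition 2). His reachability analysis shows, in effect, that a purchase history compatible with choosing $i$ from the larger assortment is also compatible with choosing $j$ from the smaller one. We write down a list that makes this choice. A routine coupling then replaces both the reformulation and the graph analysis.

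We fix the model in §2 and illustrate the move in §3. The complete proof of the main theorem is in §4. We answer Question 2 in §5, with proofs in Appendix A, and conclude in §6.

*Notation and Terminology.* We write $\Delta_A$ for the set of probability distributions on a finite set $A$, and $\mathbb I\{\cdot\}$ for an indicator. An *alternative* is either a product or the no-purchase option.

## 2. Problem Setting

We use the model of Sturt (2025, §2). The alternatives are $\mathcal N_0\triangleq\{0,1,\dots,n\}$, where $0$ is the no-purchase option. Their revenues satisfy $0=r_0<r_1<\dots<r_n$. The firm selects an assortment from $\mathcal S\triangleq\{S\subseteq\mathcal N_0:0\in S\}$.

A *ranking* $\sigma$ lists all of $\mathcal N_0$ from most to least preferred, and $\Sigma$ is the set of rankings. A customer with ranking $\sigma$ who faces a nonempty set $S$ chooses $c_\sigma(S)$, the member of $S$ that comes first in $\sigma$. A ranking-based choice model is a distribution $\lambda\in\Delta_\Sigma$. Its purchase frequencies and expected revenue are

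$$\mathscr D_k^\lambda(S)\triangleq\mathbb P_{\sigma\sim\lambda}\big(c_\sigma(S)=k\big),\qquad \mathscr R^\lambda(S)\triangleq\mathbb E_{\sigma\sim\lambda}\big[r_{c_\sigma(S)}\big].$$

The past assortments $S_1,\dots,S_M$ are arbitrary nonempty subsets of $\mathcal N_0$, indexed by $\mathcal M\triangleq\{1,\dots,M\}$. When $S_m$ was offered, a fraction $v_{m,k}$ of customers chose $k\in S_m$. Given a radius $\eta\ge0$ and either the $\ell_1$ or the $\ell_\infty$ norm, the models that fit the data are

$$\mathcal U\triangleq\Big\{\lambda\in\Delta_\Sigma:\ \big\|\big(\mathscr D_k^\lambda(S_m)-v_{m,k}\big)_{m\in\mathcal M,\,k\in S_m}\big\|\le\eta\Big\}.$$

This set is compact, and like Sturt we assume that it is nonempty. Problem (RO) maximizes the worst-case expected revenue

$$W(S)\triangleq\min_{\lambda\in\mathcal U}\mathscr R^\lambda(S).$$

## 3. An Example

This section is only an illustration and is not used in the proofs. We borrow the instance of Sturt (2025, §3), which has revenues $(r_1,\dots,r_4)=(10,20,30,100)$ and past assortments $S_1=\{0,2,3,4\}$ and $S_2=\{0,1,2,4\}$.

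Product 2 was on offer whenever product 1 was. Consider adding product 2 to $S=\{0,1,4\}$. The table shows the choices made under a ranking $\sigma$, and under the ranking $\sigma'$ obtained by moving 1 to the position immediately after 2.

| Ranking | From $S_1$ | From $S_2$ | From $S\cup\{2\}$ | From $S$ |
|---|---|---|---|---|
| $\sigma=(3,2,4,0,\mathbf 1)$ | 3 | 2 | 2 | 4 |
| $\sigma'=(3,2,\mathbf 1,4,0)$ | 3 | 2 | 2 | 1 |

Under $\sigma$, adding product 2 lowers revenue from 100 to 20. So the larger assortment need not be better under a fixed model. However, the sales data cannot distinguish $\sigma$ from $\sigma'$, and under $\sigma'$ the smaller assortment earns only 10.

The move fails if we add product 3 instead, because $S_2$ contains 1 but not 3. Placing 1 immediately after 3 would change this customer's choice from $S_2$.

## 4. Characterization of Optimal Assortments for (RO)

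For each alternative $i$, let $\mathcal M_i\triangleq\{m\in\mathcal M:i\in S_m\}$. Thus $\mathcal M_j\subseteq\mathcal M_i$ means that every past assortment containing $j$ also contains $i$. Define

$$\widehat{\mathcal S}\triangleq\big\{S\in\mathcal S:\ j\in S,\ r_j<r_i,\text{ and }\mathcal M_j\subseteq\mathcal M_i\text{ together imply }i\in S\big\},$$

where $i$ and $j$ range over $\mathcal N_0$.

**Theorem 1** (Sturt 2025, Theorem 1). *At least one optimal solution of (RO) belongs to $\widehat{\mathcal S}$.*

### 4.1. Answer to Question 1

The proof uses one lemma. It says that when $i$ is withdrawn, the data allow all of its demand to pass to $j$.

**Lemma 1.** *Let $S\in\mathcal S$, $j\in S$, and $i\notin S$ satisfy $\mathcal M_j\subseteq\mathcal M_i$, and put $T\triangleq S\cup\{i\}$. For every $\lambda\in\mathcal U$ there is a $\lambda'\in\mathcal U$ such that*

$$\mathscr R^{\lambda'}(S)=\mathscr R^\lambda(T)-(r_i-r_j)\,\mathscr D_i^\lambda(T). \tag{1}$$

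*Proof.* For each ranking $\sigma$ we define a ranking $\sigma'$ that makes the same choice from every past assortment.

- *Case 1: $c_\sigma(T)\ne i$.* Let $\sigma'=\sigma$. Then $c_{\sigma'}(S)=c_\sigma(T)$.

- *Case 2: $c_\sigma(T)=i$.* Obtain $\sigma'$ from $\sigma$ by deleting $j$ and reinserting it immediately after $i$. In both rankings $i$ precedes every member of $S$, so $c_{\sigma'}(S)=j$. Neither ranking chooses $j$ from a past assortment, because any past assortment containing $j$ also contains $i$. The two rankings order all other alternatives identically, so $c_{\sigma'}(S_m)=c_\sigma(S_m)$ for every $m$.

Let $\lambda'$ be the distribution of $\sigma'$ when $\sigma\sim\lambda$. It has the same purchase frequencies as $\lambda$ on every past assortment, so $\lambda'\in\mathcal U$. In both cases,

$$r_{c_{\sigma'}(S)}=r_{c_\sigma(T)}-(r_i-r_j)\,\mathbb I\{c_\sigma(T)=i\}.$$

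Taking expectations gives (1). ∎

*Proof of Theorem 1.* Let $S$ be an optimal solution of (RO) of largest cardinality. If $S\notin\widehat{\mathcal S}$, then there are $j\in S$ and $i\notin S$ with $r_j<r_i$ and $\mathcal M_j\subseteq\mathcal M_i$. Apply Lemma 1 to a model $\lambda\in\mathcal U$ that attains $W(S\cup\{i\})$. We obtain

$$W(S)\le\mathscr R^{\lambda'}(S)\le\mathscr R^\lambda(S\cup\{i\})=W(S\cup\{i\}). \tag{2}$$

Hence $S\cup\{i\}$ is a larger optimal solution, a contradiction. ∎

### 4.2. Discussion of the Proof

**Remark 1.** The proof covers every radius $\eta\ge0$ and every collection of past assortments. It allows $j$ to be the no-purchase option or a product that was never offered. Lemma 1 uses only one property of $\mathcal U$: whether a model belongs to it is determined by the model's purchase frequencies on the past assortments.

**Remark 2.** Sturt's proof also shows that every assortment can be enlarged to a member of $\widehat{\mathcal S}$ without lowering its worst-case expected revenue. Ours gives this too. Inequality (2) does not use the optimality of $S$, so it can be applied repeatedly until the assortment lies in $\widehat{\mathcal S}$.

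## 5. Answer to Question 2

### 5.1. The Optimistic Problem

To bound what a firm could gain by experimenting, Sturt (2025, §6.1) considers

$$\max_{S\in\mathcal S}B(S),\qquad\text{where } B(S)\triangleq\max_{\lambda\in\mathcal U}\mathscr R^\lambda(S). \tag{OO}$$

The counterpart of $\widehat{\mathcal S}$ for this problem is

$$\widehat{\mathcal S}^{\mathrm{OO}}\triangleq\big\{S\in\mathcal S:\ j\in S,\ 0<r_i<r_j,\text{ and }\mathcal M_j\subseteq\mathcal M_i\text{ together imply }i\notin S\big\}.$$

**Theorem 2** (Sturt 2025, Appendix J.1). *At least one optimal solution of (OO) belongs to $\widehat{\mathcal S}^{\mathrm{OO}}$.*

The original proof repeats the reachability analysis. Lemma 1 makes no assumption on the sign of $r_i-r_j$, so it applies unchanged (Appendix A.1).

### 5.2. Polynomial-Time Algorithms

**Theorem 3** (Sturt 2025, Theorems 4 and 6). *Fix $M$, and let $r$, $v$, and $\eta$ be rational. Then (RO) and (OO) can be solved in time polynomial in $n$ and the encoding length of the data.*

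As in Sturt's algorithms, we use Theorems 1 and 2 to reduce the search to polynomially many assortments. To evaluate one of them without graphs, we again rearrange preference lists. A ranking matters only through its choices from the candidate and from the $M$ past assortments, and these choices can be moved to the front of the list. Hence polynomially many rankings suffice (Appendix A.2).

## 6. Conclusion and Future Research

The structure of optimal assortments for both (RO) and (OO) follows from one change to a preference list that past sales cannot detect. We have not reproved Sturt's network-flow algorithm for two past assortments or his mixed-integer formulation for nested past assortments. The latter still relies on his graph analysis.

Two extensions would need further ideas. Under a cardinality constraint, the step from $S$ to $S\cup\{i\}$ may be infeasible. If the uncertainty set also restricts the revenues of assortments that were never offered, as in Sturt (2026), then the modified model $\lambda'$ may leave the set. It would be useful to know how much of the structure survives in these settings.

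## Appendix A. Proofs of the Results in §5

### A.1. Proof of Theorem 2

Let $T$ be an optimal solution of (OO) of smallest cardinality. If $T\notin\widehat{\mathcal S}^{\mathrm{OO}}$, then there are $i,j\in T$ with $0<r_i<r_j$ and $\mathcal M_j\subseteq\mathcal M_i$. Since $i\ne0$ and $i\ne j$, the set $S\triangleq T\setminus\{i\}$ belongs to $\mathcal S$ and contains $j$. Apply Lemma 1 to a model $\lambda\in\mathcal U$ that attains $B(T)$. Because $r_i<r_j$,

$$B(S)\ge\mathscr R^{\lambda'}(S)\ge\mathscr R^\lambda(T)=B(T).$$

Hence $S$ is a smaller optimal solution, a contradiction. ∎

### A.2. Proof of Theorem 3

*Listing the candidates.* This count follows Sturt (2025, Lemma 3 and Appendix J.1). Group the products $i\in\{1,\dots,n\}$ by the set $\mathcal M_i$, which gives at most $2^M$ groups. From each group, a member of $\widehat{\mathcal S}$ contains exactly the $k$ most expensive products, for some $k\ge0$ depending on the group. A member of $\widehat{\mathcal S}^{\mathrm{OO}}$ contains at most one product from each group. In either case there are at most $n+1$ options per group. By Theorems 1 and 2, each problem therefore has an optimal solution in an explicit list of at most $(n+1)^{2^M}$ assortments.

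*Evaluating a candidate.* Let $\Sigma_M$ be the set of rankings whose entries after position $M+1$, if any, appear in increasing order of index. Such a ranking is determined by its entries up to position $M+1$. Hence $|\Sigma_M|\le(n+1)^{M+1}$, and $\Sigma_M$ can be enumerated in polynomial time.

Fix $S\in\mathcal S$. Given $\sigma\in\Sigma$, form $\tilde\sigma\in\Sigma_M$ as follows. First list the distinct alternatives among $c_\sigma(S),c_\sigma(S_1),\dots,c_\sigma(S_M)$, in the order in which they occur in $\sigma$. Then list the remaining alternatives by increasing index. Anything that precedes one of these chosen alternatives in $\tilde\sigma$ also precedes it in $\sigma$. So $\tilde\sigma$ and $\sigma$ make the same choice from each of $S,S_1,\dots,S_M$.

If $\sigma\sim\lambda\in\mathcal U$, then the distribution of $\tilde\sigma$ also lies in $\mathcal U$ and gives $S$ the same expected revenue. Thus $W(S)$ and $B(S)$ are unchanged when $\lambda$ is required to be supported on $\Sigma_M$. Both $\mathscr R^\lambda(S)$ and $\mathscr D_k^\lambda(S_m)$ are linear in $\lambda$, and the $\ell_1$ or $\ell_\infty$ constraint can be written with $O(nM)$ additional variables and linear inequalities. So $W(S)$ and $B(S)$ are the values of linear optimization problems of polynomial size.

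A linear optimization problem with rational data can be solved in time polynomial in its encoding length (Khachiyan 1979). Evaluating every candidate and returning the best one therefore takes polynomial time. ∎
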